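# THE PRICE OF DECENTRALISED EXECUTION IN HETEROGENEOUS MEAN-FIELD CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a large cooperative population loses when its agents cannot observe the current population state. The setting is the discounted label–state mean-field MDP with common noise and Wasserstein-Lipschitz coefficients. Known transfer theorems give a loss polynomial in $1/N$, but their policies read either the current empirical law or the agents' driving noises. We show that no polynomial rate survives when each agent sees only its own history and the common noise. The worst-case loss is then $\exp(-\sqrt{\alpha\log(1/\beta)\log N})$, up to a factor $O(\sqrt{\log N})$, where $\beta$ is the discount factor and $\alpha$ is the Hölder exponent of the value function. If the joint history is shared with a fixed delay $D$ exceeding half the dimension, the loss has exact order $N^{-\alpha/(2D)}$. The lower bounds allow memory, asymmetric policies, and shared randomness. The upper bounds are attained by smoothing a greedy kernel and require no regularity of optimal policies. The same construction gives the sharp rate $L^{-\alpha}$ for the restriction to $L$-Lipschitz kernels.

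## 1 INTRODUCTION

Consider a team of $N$ agents in which agent $i$ has a fixed label $u_i\in[0,1]$ and a continuous state $X_t^i$. Mean-field reinforcement learning computes a feedback on population laws and deploys it by substituting the empirical label–state law

$$\mu_t^N=\frac1N\sum_{i=1}^N\delta_{(u_i,X_t^i)}.$$

Every agent therefore needs an up-to-date description of the whole population before every decision. Anonymous (2026), who develop finite-net Q-learning for this problem, list this requirement among the limitations of their method.

The requirement disappears in the infinite-population limit, where the population law is a function of the common noise. This is the usual argument for decentralised execution in large teams. It suggests that a finite population can replace $\mu_t^N$ by a forecast and pay only a sampling error.

We show that the price is much larger, and we compute it. A near-optimal policy may have to react sharply to the agent's own state. An agent that sees only this state cannot distinguish its private noise from a small shift caused by the others. All agents then react to the shift together, which produces a larger shift at the next step. Smoother kernels weaken this feedback but lose value. The Lipschitz kernel restriction, which Anonymous (2026) use to obtain compactness, thus governs what decentralised policies can achieve.

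**Contributions.** Let $d$ be the joint dimension of label, state, and action. Our main result (Theorems 6–7 and Corollary 8) gives the worst-case loss relative to a fully informed planner.

| Information beyond own history and common noise | Worst-case loss |
|---|---|
| Joint history with fixed delay $D>d/2$ | $\Theta\big(N^{-\alpha/(2D)}\big)$ |
| None | $\exp\big(-\sqrt{\alpha\log(1/\beta)\log N}+O(\log\log N)\big)$ |

Both rows follow from one pair of bounds that is uniform in the delay. Neither exponent depends on the dimension. The lower bound holds for arbitrarily weak interaction. Up to a factor polylogarithmic in the loss, it holds for one fixed model and one fixed initial state. We also prove that the loss from restricting to $L$-Lipschitz kernels has worst-case order $L^{-\alpha}$ (Theorem 4). Anonymous (2026) prove that this loss vanishes, and suggest that a rate needs further assumptions.

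**Related literature.** Motte and Pham (2022) obtain polynomial finite-population rates for policies that observe each agent's own driving noise. Motte and Pham (2023), Mekkaoui and Pham (2026), and Anonymous (2026) obtain such rates for policies that observe the current population. Our comparison of finite and mean-field Bellman equations follows their method.

For policies that use only local states, Mondal et al. (2022) prove an $O(N^{-1/2})$ bound for finite state and action spaces and a small discount factor. Their constant grows with the sizes of these spaces. Sanjari et al. (2024) and Braun et al. (2026) establish asymptotic optimality of symmetric decentralised policies in mean-field teams. Bayraktar and Kara (2026) give quantitative bounds for a different model, with decentralised observations of a common hidden state. In continuous time, Jackson and Lacker (2023) bound the loss of distributed controls under convexity, and Munoz (2026) obtains sharp rates for the centralised value. To our knowledge, no rate was known for local state feedback under the general Lipschitz assumptions used here, and polynomial rates had not been ruled out.

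Delayed sharing goes back to Witsenhausen (1971). Selecting local rules from common information follows Nayyar et al. (2011). Our fluctuation estimate builds on dyadic bounds for empirical measures (Dudley, 1969; Fournier and Guillin, 2015). The additional step is to propagate such bounds through nonlinear dynamics without losing a dimension-dependent power of $N$.

## 2 PROBLEM FORMULATION

### 2.1 FINITE-POPULATION MARL WITH DELAYED SHARING

Let $\mathcal X\subset[-1,1]^{d_X}$ and $A\subset[-1,1]^{d_A}$ be compact, with $d_X,d_A\ge1$. Put

$$S=[0,1]\times\mathcal X,\qquad Z=S\times A,\qquad d=1+d_X+d_A.$$

We write $|\cdot|$ for the $\ell^1$ norm and $\mathcal W$ for the associated 1-Wasserstein distance.

The idiosyncratic noises $(\epsilon_t^i)$ are i.i.d., and so are the common noises $(\epsilon_t^0)$. These two families and a random seed are independent and take values in standard Borel spaces. A model also specifies Borel maps $f(z,\nu)\in[-1,1]$ and $F(z,\nu,e,e^0)\in\mathcal X$, where $z=(u,x,a)\in Z$ and $\nu\in\mathcal P(Z)$. Write $\Phi=(u,F)$. From a deterministic configuration $s\in S^N$, the system evolves by

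$$Z_t^i=(S_t^i,a_t^i),\qquad \nu_t^N=\frac1N\sum_i\delta_{Z_t^i},\qquad S_{t+1}^i=\Phi(Z_t^i,\nu_t^N,\epsilon_{t+1}^i,\epsilon_{t+1}^0).$$

The return of a control $a$ is

$$V_N^a(s)=\mathbb E\sum_{t\ge0}\beta^t\,\overline f(\nu_t^N),\qquad \overline f(\nu):=\int f(z,\nu)\,\nu(\mathrm dz),$$

where $\beta\in(0,1)$. The centralised value $V_N(s)$ is the supremum over controls adapted to the seed and all the noises.

For $D\in\{1,2,\dots,\infty\}$, the common information at time $t$ is

$$\mathcal G_t=\sigma\big(\epsilon^0_1,\dots,\epsilon_t^0;\ Z_l^j,\ l\le t-D,\ j\le N\big).$$

In a **$D$-delayed policy**, $a_t^i$ is a Borel function of these variables, the seed, and the agent's own history $(S^i_{0:t},a^i_{0:t-1})$. The function may depend on $i$, $t$, $N$, the model, and the entire initial configuration. Let $V_{N,D}(s)$ be the supremum of the return over such policies. The case $D=\infty$ is fully decentralised execution.

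### 2.2 RELAXED MEAN-FIELD CONTROL

Let $\overline F(\nu,e^0)\in\mathcal P(S)$ be the law of $\Phi(z,\nu,e,e^0)$ when $z\sim\nu$ and $e$ is an independent idiosyncratic noise. Let $\mathcal C(\mu)$ be the set of laws on $Z$ with $S$-marginal $\mu$. These are the laws $\mu\otimes\pi$ generated by Borel kernels $\pi:S\to\mathcal P(A)$.

**Assumption 1.** The map $\overline f$ is 1-Lipschitz for $\mathcal W$. There is $K>1$, with $\beta K\neq1$, such that for all $\nu,\nu'$, every coupling $\gamma$ of them, and every $e^0$,

$$\int\mathbb E_e\big|\Phi(z,\nu,e,e^0)-\Phi(z',\nu',e,e^0)\big|\,\mathrm d\gamma\le K\int|z-z'|\,\mathrm d\gamma.\tag{1}$$

After rescaling the reward, Assumption 2 of Anonymous (2026) implies these bounds with $K=1+2L_F$. Set

$$\alpha:=\min\left\{1,\frac{\log(1/\beta)}{\log K}\right\}.$$

Unless stated otherwise, positive constants $c,C,N_0$ depend only on $(\beta,K,d)$.

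### 2.3 INTEGRATED Q-FUNCTION

The next statement is the standard regularity result for this problem (Motte and Pham, 2022; Anonymous, 2026). Appendix A checks it under Assumption 1.

**Proposition 2** (Bellman equation). *There is a unique pair of continuous functions satisfying*

$$Q^\star(\nu)=\overline f(\nu)+\beta\,\mathbb E V^\star(\overline F(\nu,\epsilon^0)),\qquad V^\star(\mu)=\max_{\nu\in\mathcal C(\mu)}Q^\star(\nu).$$

*Both are $\alpha$-Hölder for $\mathcal W$ with constant $C$. There is a Borel maximiser $\mu\mapsto\nu^\star(\mu)$.*

## 3 SHARP RATE FOR THE LIPSCHITZ POLICY RESTRICTION

For an integer $k\ge0$ and a point $v$ of the grid $2^{-k}\mathbb Z^m\cap[-1,1]^m$, define

$$\psi_{k,v}(z)=\prod_{l=1}^m\big(1-2^k|z_l-v_l|\big)_+.$$

These functions sum to one on the cube. Changing one coordinate at a time gives

$$\sum_v|\psi_{k,v}(z)-\psi_{k,v}(z')|\le2^{k+1}|z-z'|.\tag{2}$$

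For $r\in(0,1]$, let $k(r)$ be the integer with $r/2<2^{-k(r)}\le r$. Given $\nu\in\mathcal C(\mu)$, take $k=k(r)$ and $m=d-1$, and set

$$\pi_r[\nu](s):=\sum_v\psi_{k,v}(s)\,\vartheta_v,\qquad \vartheta_v(B):=\frac{\int\psi_{k,v}(s)\mathbf 1_B(a)\,\nu(\mathrm ds,\mathrm da)}{\int\psi_{k,v}\,\mathrm d\mu}.$$

If the denominator vanishes, $\vartheta_v$ is a fixed Dirac mass.

**Lemma 3** (Smoothing with a prescribed marginal). *The kernel $\pi=\pi_r[\nu]$ satisfies*

$$\|\pi(s)-\pi(s')\|_{\mathrm{TV}}\le\frac{2|s-s'|}{r},\qquad \mathcal W(\mu\otimes\pi,\nu)\le2dr.\tag{3}$$

The construction is one step of data augmentation (Tanner and Wong, 1987). It approximates the joint law rather than the kernel itself, which is why the kernel needs no regularity.

Let $V_L$ solve the Bellman equation restricted to kernels with $\mathcal W(\pi(s),\pi(s'))\le L|s-s'|$, and let $g_L=\|V^\star-V_L\|_\infty$.

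**Theorem 4** (Cost of the policy restriction). *Every model satisfying Assumption 1 has $g_L\le CL^{-\alpha}$ for $L\ge1$. The model of Section 6 has $g_L\ge cL^{-\alpha}$ for all sufficiently large $L$.*

Both proofs are in Appendix B.

## 4 FORECAST-AND-SMOOTH CONTROL

Define

$$T_N:=\sqrt{\frac{\alpha\log N}{\log(1/\beta)}},\qquad T:=\min\{D,\lfloor T_N\rfloor\},$$

$$\Psi(n):=\beta^{n/2}N^{-\alpha/(2n)},\qquad \Psi_{N,D}:=\Psi(T).$$

We have $\Psi(n)=\beta^{\,T_N+(T_N-n)^2/(2n)}$. Hence $\Psi$ increases on $(0,T_N]$, and

$$\Psi_{N,D}\le\beta^{T_N}\le\beta^T,\qquad\text{while}\qquad \Psi_{N,D}\ge\beta^{T_N+1/2}\ \text{ if }T=\lfloor T_N\rfloor\ge1.\tag{4}$$

Our policy uses the smoothing scales

$$h_t:=\big(\Psi_{N,D}\,\beta^{-\min\{t,T\}}\big)^{1/\alpha},\qquad r_t:=\min\{1,\Gamma h_t\},\qquad\Gamma:=160\,dK\beta^{-d/\alpha}.$$

**Algorithm 1** Forecast-and-smooth control with delay $D$

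1. **for** $t=0,1,2,\dots$ **do**
2. Compute the forecast $\overline\mu_t=\mathbb E[\mu_t^N\mid\mathcal G_t]$ under the rules already chosen.
3. Set $\pi_t=\pi_{r_t}[\nu^\star(\overline\mu_t)]$.
4. Each agent independently draws $a_t^i\sim\pi_t(S_t^i)$.
5. **end for**

The forecast depends only on rules used before time $t$, so the recursion is well defined. The resulting policy is $D$-delayed and symmetric, and it needs only private randomisation.

The forecast is the conditional mean of the finite system. This centring removes the bias of the mean-field approximation, so that only fluctuations are amplified.

**Theorem 5** (Accuracy of the forecast). *Let $D>d/2$ and $N\ge N_0$. Under Algorithm 1, for every $t$ with $\min\{t+1,D\}\le T$,*

$$\mathbb E\big[\mathcal W(\nu_t^N,\overline\mu_t\otimes\pi_t)\mid\mathcal G_t\big]\le Cr_t.$$

A direct coupling argument would multiply the empirical Wasserstein error $N^{-1/d}$ by $C/r_t$ at every step. The proof in Appendix C shows that fine-scale fluctuations are amplified less than coarse ones. After more than $d/2$ steps the coarse fluctuations dominate, and these start at size $N^{-1/2}$.

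## 5 TRANSFER TO FINITE-POPULATION MARL

**Theorem 6** (Upper bound). *Under Assumption 1, for all $N\ge N_0$, $d/2<D\le\infty$, and $s\in S^N$, the control $a$ of Algorithm 1 satisfies*

$$V_N(s)-V_N^a(s)\le C\,T\,\Psi_{N,D}.$$

*If $\nu^\star$ is replaced by a Borel selector that maximises $Q^\star$ within $\varepsilon$, the bound increases by $\varepsilon/(1-\beta)$.*

The last statement applies to the greedy policy of Anonymous (2026, Corollary 10), learned for the empirical label law. Their learned table can therefore be deployed without observing the population, provided the forecast can be computed.

**Theorem 7** (Lower bound). *Fix $\beta\in(0,1)$ and $K>1$ with $\beta K\ne1$.*

*(i) There is a model satisfying Assumption 1, with $d_X=3$, $d_A=1$, and no common noise, such that for all $N\ge N_0$ and $2\le D\le\infty$,*

$$\sup_{s\in S^N}\big(V_N(s)-V_{N,D}(s)\big)\ge c\,\Psi_{N,D}.$$

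*(ii) There are a model satisfying Assumption 1, with $d_X=4$ and $d_A=1$, and a fixed state $x_\circ$ with the following property. If all agents start at $x_\circ$, then for all $N\ge N_0$ and $2\le D\le\infty$,*

$$V_N-V_{N,D}\ge\frac{c\,\Psi_{N,D}}{\log^2(1/\Psi_{N,D})}.$$

The proofs are in Appendices D and E. Let $\mathrm{Gap}_{N,D}$ be the supremum of $V_N(s)-V_{N,D}(s)$ over all configurations and all models with given $(\beta,K,d_X,d_A)$. Theorems 6 and 7(i), together with (4), give the following result.

**Corollary 8** (The price of decentralised execution). *Let $d_X\ge3$. For each fixed finite $D>d/2$,*

$$\mathrm{Gap}_{N,D}=\Theta\big(N^{-\alpha/(2D)}\big).$$

*For $N\ge N_0$ and every $D\ge T_N$, including $D=\infty$,*

$$c\,e^{-\sqrt{\alpha\log(1/\beta)\log N}}\le\mathrm{Gap}_{N,D}\le C\sqrt{\log N}\;e^{-\sqrt{\alpha\log(1/\beta)\log N}}.$$

The population size beyond which fully decentralised execution is always $\varepsilon$-optimal is therefore

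$$\exp\left((1+o(1))\,\frac{\log^2(1/\varepsilon)}{\alpha\log(1/\beta)}\right).$$

## 6 A WORST-CASE BENCHMARK

An agent's state is $(w,x,y)$, consisting of a clock, a disturbance, and an accumulated error. Put $\sigma(w)=\beta^{1/(\alpha w)}$, with $\sigma(0)=0$. The Lipschitz constant $\ell$ of $\sigma$ on $[0,w_*]$ tends to zero with $w_*$. Since $K>1$, we can fix $w_*\in(0,1/4]$ such that

$$\sigma(w_*)\le\tfrac14,\qquad(1-w_*)^{-2}(1+\ell)+\ell\le K.$$

Let $\mathcal X=[0,w_*]\times[-1,1]\times[0,1]$ and $A=[-1,1]$. The idiosyncratic noise takes values in $[-1,1]$ and has density $\varrho(e)=(1-|e|)_+$. The reward is $f=-y$, and the transition is

$$\begin{aligned}
w^+&=\min\{w/(1-w),\,w_*\},\\
x^+&=\kappa\int a\,\mathrm d\nu+\sigma(w^+)\,e,\\
y^+&=\min\{1,\ Ky+|x-\sigma(w)a|\}.
\end{aligned}\tag{5}$$

We take $\kappa=1/4$. Every smaller positive value also works, with constants depending on $\kappa$. For each noise value,

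$$|\Delta\Phi|\le|\Delta u|+K|\Delta w|+|\Delta x|+K|\Delta y|+\tfrac14|\Delta a|+\kappa\left|\int a\,\mathrm d(\nu-\nu')\right|.\tag{6}$$

Integrating against a coupling verifies Assumption 1.

Each agent tries to match its disturbance with a weak actuator. The only interaction is through the mean action $m_t=N^{-1}\sum_i a_t^i$. The clock produces the noise amplitudes

$$\sigma_t=\min\{\sigma_0\beta^{-t/\alpha},\,\sigma(w_*)\}.$$

An agent that knows $m_{t-1}$ can subtract its effect and respond only to its own noise. An agent that simply plays $a\approx x/\sigma_t$ contributes to the unstable recursion $m_t\approx\kappa m_{t-1}/\sigma_t$. Appendix E proves that every policy with small tracking error has this instability.

## 7 CONCLUSION AND LIMITATIONS

Under Wasserstein-Lipschitz assumptions, polynomial finite-population guarantees depend on what the agents observe. A delay of $D$ steps gives the exponent $\alpha/(2D)$. Without sharing, the loss can decay more slowly than every power of $N$. Lipschitz kernels with a suitable schedule attain these rates.

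Our upper and lower bounds differ by the factor $T$, which is constant for fixed delay and of order $\sqrt{\log N}$ without sharing. We do not determine the exact rate for $D\le d/2$, and we exclude the boundary $\beta K=1$. The results concern the worst case. The hard model has small idiosyncratic noise, and uniformly smoothing dynamics may behave better. Algorithm 1 assumes that the model is known, and we make no claim about its computational cost.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

## A BELLMAN AND MEASURABILITY DETAILS

*Proof of Proposition 2.* We use the capped geometric modulus of Anonymous (2026),

$$\Omega(r)=\sum_{t\ge0}\beta^t\min\{K^tr,2d\}\le Cr^\alpha.\tag{7}$$

For $\beta K<1$, the inequality follows by summing a geometric series. For $\beta K>1$, split the sum at the first $t$ with $K^tr\ge2d$.

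By (1), $\overline F(\cdot,e^0)$ is $K$-Lipschitz. If $V$ has modulus $\Omega$, then $\nu\mapsto\overline f(\nu)+\beta\mathbb EV(\overline F(\nu,\epsilon^0))$ has modulus $\min\{r,2d\}+\beta\Omega(Kr)=\Omega(r)$.

Given $\nu\in\mathcal C(\mu)$ and another law $\mu'$, move the state along an optimal coupling and leave the action unchanged. This produces $\nu'\in\mathcal C(\mu')$ with $\mathcal W(\nu,\nu')\le\mathcal W(\mu,\mu')$. The Bellman operator therefore preserves continuity and the modulus $\Omega$. It is a $\beta$-contraction, so iteration from zero gives existence, uniqueness, and the Hölder bounds.

The correspondence $\mathcal C$ has closed graph in a compact metric space, and $Q^\star$ is continuous. A Borel maximiser exists by Bertsekas and Shreve (1978, Proposition 7.33). □

## B PROOFS FOR THE POLICY RESTRICTION

*Proof of Lemma 3.* The total variation distance between two mixtures of the $\vartheta_v$ is at most half the $\ell^1$ distance between their weights. Thus (2) gives the first bound.

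For the second, draw $(s',a)\sim\nu$. Next draw $v$ with probability $\psi_{k,v}(s')$. Finally, draw $s$ from $\psi_{k,v}\mu/\mu(\psi_{k,v})$, independently of $(s',a)$ given $v$. The law of $(s,a)$ is

$$\sum_v\psi_{k,v}(s)\,\mu(\mathrm ds)\,\vartheta_v(\mathrm da)=\mu\otimes\pi.$$

Both $s$ and $s'$ lie within $d2^{-k}$ of $v$, so this coupling costs at most $2dr$. □

The lower bounds use the following property of the benchmark.

**Lemma 9** (Cost of a tracking error). *Along any trajectory of an agent in (5), at any time $t$ with $\sigma_t>0$,*

$$\sum_{l\ge0}\beta^ly_l\ge\beta^{t+2}\sigma_t^\alpha\min\{1,|x_t/\sigma_t-a_t|\}.$$

*Proof.* Put $g=\sigma_t\min\{1,|x_t/\sigma_t-a_t|\}$ and assume $g>0$. Then $y_{t+1+n}\ge\min\{1,K^ng\}$ for all $n\ge0$. If $\alpha=1$, take $n=0$. Otherwise take $n=\lceil\log(1/g)/\log K\rceil$, for which $\beta^n\ge\beta g^\alpha$. In both cases the sum is at least $\beta^{t+2}g^\alpha$. Finally, $z^\alpha\ge z$ on $[0,1]$. □

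*Proof of Theorem 4.* Since $g_L\le2/(1-\beta)$, we may assume $L\ge4d$. With $r=4d/L$, the kernel $\pi_r[\nu^\star(\mu)]$ is $L$-Lipschitz for $\mathcal W$, because $A$ has diameter at most $2d$. By (3) and Proposition 2, the restricted Bellman operator $\mathcal T_L$ satisfies

$$0\le V^\star-\mathcal T_LV^\star\le CL^{-\alpha}.$$

As $\mathcal T_L$ is a $\beta$-contraction, $g_L\le CL^{-\alpha}/(1-\beta)$.

For the lower bound, use (5) and choose $w$ with $\sigma:=\sigma(w)=1/(2L)$. Let $\mu$ be the law of $(u,w,\sigma e,0)$, where $e\sim\varrho$ is independent of the label. The rule $a=x/\sigma(w)$ keeps both the mean action and $y$ equal to zero. Hence $V^\star(\mu)=0$.

Under an $L$-Lipschitz kernel, the mean action $\overline a(u,x)$ at $(u,w,x,0)$ is $L$-Lipschitz in $x$. Therefore

$$|e-\overline a(u,\sigma e)|+|-e-\overline a(u,-\sigma e)|\ge|e|.$$

Symmetry and Jensen's inequality give $\mathbb E|e-a|\ge\mathbb E|e|/2=1/6$. Since $|e-a|\le2$, Lemma 9 applied to a representative agent at $t=0$ gives $V_L(\mu)\le-\beta^2(2L)^{-\alpha}/12$. □

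## C PROOF OF THE FORECAST BOUND

### C.1 Fluctuations at a given scale

Let $\mathcal P_N$ be the set of empirical measures of $N$ points of $Z$. Let $\mathcal W_k$ be the transport distance with cost $\min\{|z-z'|,2^{-k}\}$. The grid of level $k$ in $[-1,1]^d$ has $n_k=(2^{k+1}+1)^d\le3^d2^{kd}$ points.

For a random $\nu\in\mathcal P_N$, consider

$$\mathbb E\max_{1\le l\le2^{n_k}}\big(G_l(\nu)-\mathbb EG_l(\nu)\big).$$

Let $p_k(\nu)$ be the supremum of this quantity over families $G_l:\mathcal P_N\to\mathbb R$ that are 1-Lipschitz for $\mathcal W$. Let $q_k(\nu)$ be the corresponding supremum for $\mathcal W_k$. The functions may be nonlinear, which allows us to compose them with the dynamics.

**Lemma 10** (Comparison of scales). *For every $k\ge0$,*

$$\mathbb E\mathcal W(\nu,\mathbb E\nu)\le2d\,2^{-k}+4d\sum_{j=0}^kq_j(\nu),\qquad p_k(\nu)\le10d\sum_{j=0}^kq_j(\nu).$$

*Proof.* Extend a 1-Lipschitz function $\phi$ from $Z$ to the cube and normalise it by $\phi(0)=0$. Put $P_j\phi=\sum_v\phi(v)\psi_{j,v}$ and $P_{-1}\phi=0$. Then $\|\phi-P_j\phi\|_\infty\le d2^{-j}$. Each partial derivative of $P_j\phi$ is an average of difference quotients of $\phi$, so $P_j\phi$ is 1-Lipschitz. Consequently, $\phi-P_k\phi$ is $2d$-Lipschitz for the cost defining $\mathcal W_k$.

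The interpolation spaces are nested. Thus $P_j\phi-P_{j-1}\phi$ is a combination of the $\psi_{j,v}$ with coefficients of size at most $2d2^{-j}$. Kantorovich–Rubinstein duality gives, for all $\nu',\nu''\in\mathcal P(Z)$,

$$\mathcal W(\nu',\nu'')\le2d\,\mathcal W_k(\nu',\nu'')+\|\nu'-\nu''\|,\qquad\|\chi\|:=2d\sum_{j=0}^k2^{-j}\sum_v|\chi(\psi_{j,v})|.\tag{8}$$

The quantity $2^{-j}\sum_v|\chi(\psi_{j,v})|$ is the maximum of $\chi(g)$ over the $2^{n_j}$ functions $g=2^{-j}\sum_v\pm\psi_{j,v}$. By (2), each such $g$ is 2-Lipschitz for the cost defining $\mathcal W_j$. Writing $H(\nu')=\|\nu'-\mathbb E\nu\|$, we obtain

$$\mathbb EH(\nu)\le4d\sum_{j=0}^kq_j(\nu).\tag{9}$$

The first claim follows from (8), (9), and $\mathcal W_k\le2^{-k}$.

Now let $G_l$ be 1-Lipschitz for $\mathcal W$, and define the infimal convolution

$$\widetilde G_l(\nu')=\inf_{\nu''\in\mathcal P_N}\big\{G_l(\nu'')+H(\nu'')+2d\,\mathcal W_k(\nu',\nu'')\big\}.$$

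It is $2d$-Lipschitz for $\mathcal W_k$. Taking $\nu''=\nu'$ gives $\widetilde G_l\le G_l+H$, and (8) gives $\widetilde G_l\ge G_l-H$. The error $H$ is the same for every $l$. Hence $p_k(\nu)\le2d\,q_k(\nu)+2\mathbb EH(\nu)$, and (9) proves the second claim. □

**Lemma 11** (Independent atoms). *If the atoms of $\nu$ are independent, though not necessarily identically distributed, then*

$$q_j(\nu)\le b_j:=3^{d/2}N^{-1/2}2^{j(d/2-1)},\qquad\mathbb E\mathcal W(\nu,\mathbb E\nu)\le CN^{-1/d}.$$

*Proof.* Suppose each of $M$ functions of $N$ independent variables changes by at most $\delta$ when one variable changes. The bounded-differences and maximal inequalities bound the expected maximum of the centred functions by $\delta\sqrt{N\log(M)/2}$ (Boucheron et al., 2013). Apply this with $\delta=2^{-j}/N$ and $M=2^{n_j}$. For the second claim, use Lemma 10 with $2^k\asymp N^{1/d}$ and recall that $d\ge3$. □

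### C.2 One step of the dynamics

**Lemma 12** (Amplification by scale). *Fix a common-noise value and a kernel $\pi$ satisfying the first bound in (3). Obtain $\nu^+$ from a random $\nu\in\mathcal P_N$ by one transition with fresh idiosyncratic noises, followed by independent actions from $\pi$. If $2^{-j}\ge r/2$, then*

$$q_j(\nu^+)\le\frac{40dK\,2^{-j}}{r}\sum_{i=0}^jq_i(\nu)+b_j.$$

*Proof.* Let $G_l$ be 1-Lipschitz for $\mathcal W_j$. For $\nu'\in\mathcal P_N$, let $H_l(\nu')$ be the expectation of $G_l$ after one step from $\nu'$. It does not depend on the order of the atoms.

Match the atoms of $\nu',\nu''\in\mathcal P_N$ optimally and give matched agents the same noise. By (1), the average expected distance between their next label–state pairs is at most $K\mathcal W(\nu',\nu'')$.

Given next states $s',s''$, couple the two actions maximally. The expected truncated cost is at most

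$$|s'-s''|+2^{-j}\,\frac{2|s'-s''|}{r}\le\frac{4\cdot2^{-j}}r|s'-s''|.$$

Thus $H_l$ is $(4K2^{-j}/r)$-Lipschitz for $\mathcal W$. Decompose

$$G_l(\nu^+)-\mathbb EG_l(\nu^+)=\big[G_l(\nu^+)-H_l(\nu)\big]+\big[H_l(\nu)-\mathbb EH_l(\nu)\big].$$

Given the atoms of $\nu$, those of $\nu^+$ are independent. By Lemma 11, the expected maximum of the first bracket is at most $b_j$. That of the second is at most $(4K2^{-j}/r)\,p_j(\nu)$. Lemma 10 completes the proof. □

### C.3 Proof of Theorem 5

If $r_t=1$, the claim follows from $\mathcal W\le2d$. Otherwise, $r_l=\Gamma h_l\le r_t$ for all $l\le t$. Put

$$m=\min\{t+1,D\},\qquad k=k(r_t),\qquad n_*=\lfloor d/2\rfloor+1.$$

By hypothesis $m\le T$. Also $n_*\le T$ for $N\ge N_0$, since $D>d/2$.

Condition on $\mathcal G_t$. This fixes the kernels and common noises through time $t$, and the joint history through time $t-D$. The idiosyncratic noises and private randomisers of times $t-m+1,\dots,t$ are independent of $\mathcal G_t$. Under the conditional law, $\nu^N_{t-m+1}$ therefore has independent atoms, and Lemma 12 applies to the next $m-1$ steps for every $j\le k$. The conditional mean of $\nu_t^N$ is $\overline\mu_t\otimes\pi_t$.

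Iterating Lemma 12 gives $\sum_{j\le k}q_j(\nu_t^N)\le3^{d/2}\sum_{n=1}^mJ_n$, where

$$J_n=N^{-1/2}\left(\prod_{l=t-n+2}^t\frac{40dK}{r_l}\right)\sum_{0\le j_1\le\dots\le j_n\le k}2^{j_1d/2}\,2^{-(j_1+\dots+j_n)}.$$

Set $n'=\max\{n,n_*\}\le T$. Summing each of $j_2,\dots,j_n$ over all integers at least $j_1$ bounds the inner sum by

$$2^{n-1}\sum_{j=0}^k2^{j(d/2-n)}\le2^{n-1}\cdot4\,(2/r_t)^{n'-n}.$$

Here we used $d/2-n'\le-1/2$ and $2^k<2/r_t$. It follows that

$$\frac{J_n}{r_t}\le4N^{-1/2}\left(\frac{80dK}\Gamma\right)^{n'}\left(h_t^{\,n'-n+1}\prod_{l=t-n+2}^th_l\right)^{-1}.\tag{10}$$

The sequence $h_l$ is nondecreasing, and $t-n+2\ge1$. Moreover, $h_0^\alpha=\Psi(T)\ge\Psi(n')$. Hence

$$h_t^{\,n'-n+1}\prod_{l=t-n+2}^th_l\ \ge\ h_0^{n'}\beta^{-n(n-1)/(2\alpha)}\ \ge\ N^{-1/2}\beta^{(n'^2-n(n-1))/(2\alpha)}\ \ge\ N^{-1/2}\beta^{dn'/\alpha}.$$

The last step uses $n'^2-n(n-1)\le n_*n'$. Substituting in (10) and using the definition of $\Gamma$ gives $J_n\le4\cdot2^{-n}r_t$. The first inequality of Lemma 10 now proves the theorem. □

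## D PROOF OF THE UPPER BOUND

**Lemma 13** (Performance difference). *For every centralised control $a$,*

$$\left|V^\star(\mu_0^N)-V_N^a(s)-\sum_{t\ge0}\beta^t\,\mathbb E\big[V^\star(\mu_t^N)-Q^\star(\nu_t^N)\big]\right|\le CN^{-\alpha/d}.$$

*Proof.* Given the history through time $t$ and $\epsilon^0_{t+1}$, the atoms of $\mu_{t+1}^N$ are independent, with mean measure $\overline F(\nu_t^N,\epsilon_{t+1}^0)$. Apply Lemma 11 after appending a fixed action to each atom. Proposition 2 and Jensen's inequality give

$$\big|\mathbb EQ^\star(\nu_t^N)-\mathbb E\overline f(\nu_t^N)-\beta\,\mathbb EV^\star(\mu_{t+1}^N)\big|\le CN^{-\alpha/d}.$$

Multiply by $\beta^t$ and sum over $t$. □

*Proof of Theorem 6.* Every summand in Lemma 13 is nonnegative. Therefore $V_N(s)\le V^\star(\mu_0^N)+CN^{-\alpha/d}$, and the control of Algorithm 1 satisfies

$$V_N(s)-V_N^a(s)\le CN^{-\alpha/d}+\sum_{t\ge0}\beta^t\,\mathbb E\big[V^\star(\mu_t^N)-Q^\star(\nu_t^N)\big].\tag{11}$$

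The first term is at most $C\Psi(n_*)\le C\Psi_{N,D}$, because $2n_*>d$.

We have $V^\star(\overline\mu_t)=Q^\star(\nu^\star(\overline\mu_t))$, and taking marginals does not increase $\mathcal W$. Proposition 2 and Lemma 3 thus give

$$V^\star(\mu_t^N)-Q^\star(\nu_t^N)\le C\big(\mathcal W(\nu_t^N,\overline\mu_t\otimes\pi_t)+r_t\big)^\alpha.\tag{12}$$

Whenever Theorem 5 applies, the expectation of (12) is at most $Cr_t^\alpha$. These times contribute at most

$$C\sum_{t\ge0}\beta^th_t^\alpha=C\,\Psi_{N,D}\left(T+\frac1{1-\beta}\right).$$

If $T=D$, Theorem 5 applies at every time. Otherwise $T=\lfloor T_N\rfloor$ and it applies for $t<T$. The remaining times contribute at most $C\beta^T\le C\Psi_{N,D}$, by (4).

Theorem 5 does not use optimality of the selector. An $\varepsilon$-optimal selector adds $\varepsilon$ to (12), and hence $\varepsilon/(1-\beta)$ to (11). □

## E PROOF OF THE LOWER BOUND

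In model (5), start every agent at $(w,0,0)$, where $\sigma(w)=\sigma_0\in(0,\sigma(w_*)]$. The labels are arbitrary. For $t\ge1$, define

$$\theta_t=\frac{\kappa m_{t-1}}{\sigma_t},\qquad\xi_t^i=\frac{x_t^i}{\sigma_t}=\theta_t+\epsilon_t^i,\qquad R_t=\frac1N\sum_i\min\{1,|\xi_t^i-a_t^i|\}.$$

### E.1 The informed planner

**Lemma 14.** *Uniformly in $\sigma_0$, we have $V_N\ge-CN^{-\alpha/2}$.*

*Proof.* Take $a_0^i=0$ and $a_t^i=\epsilon_t^i$ for $t\ge1$. Then $|x_t^i-\sigma_ta_t^i|=\kappa|m_{t-1}|$ has expectation at most $N^{-1/2}$. Induction gives

$$\mathbb Ey_t^i\le\min\{1,K^tN^{-1/2}/(K-1)\}.$$

Now apply (7). □

Since $\epsilon_t^i=\xi_t^i-\theta_t$, this control needs only a one-step delayed observation of the mean action.

### E.2 Instability of accurate policies

Set $\eta=10^{-8}$ and $\zeta=10^{-2}$. Choose $c_0>0$ such that

$$c_0\beta^{-1/\alpha}\le\min\{\sigma(w_*),\kappa/68\},\qquad c_0\beta^{-3/(2\alpha)}\le\kappa/32.$$

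**Proposition 15.** *Let $N\ge N_0$, $2\le D\le\infty$, and $0<\sigma_0\le c_0\Psi_{N,D}^{1/\alpha}$. Every $D$-delayed policy satisfies*

$$\mathbb P\Big(\max_{1\le t\le T+1}R_t>\eta\Big)\ge\frac12.$$

*Consequently, $V_{N,D}\le-\eta\beta^2\sigma_0^\alpha/2$.*

*Proof.* Take $N_0$ large enough that $T\ge2$. By (4) and the choice of $c_0$, we have $\sigma_t=\sigma_0\beta^{-t/\alpha}\le\kappa/68$ for $t\le T+1$. The second claim therefore follows from the first by Lemma 9. We also have

$$\prod_{t=2}^{T+1}\sigma_t=\sigma_0^T\beta^{-T(T+3)/(2\alpha)}\le(\kappa/32)^TN^{-1/2}.\tag{13}$$

Condition on the seed. The actions at time zero, and hence $\theta_1$, are then deterministic. For $1\le t\le T\le D$, the shared history is deterministic as well. An agent's clock is deterministic, and its coordinate $y$ is a function of its own disturbances and actions. By induction,

$$a_t^i=\phi_t^i(\xi_1^i,\dots,\xi_t^i),\qquad1\le t\le T,$$

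for Borel maps $\phi_t^i:\mathbb R^t\to[-1,1]$. For deterministic $\vartheta\in\mathbb R^t$, define

$$M_t(\vartheta)=\frac1N\sum_i\int\phi_t^i(\xi)\prod_{l=1}^t\varrho(\xi_l-\vartheta_l)\,\mathrm d\xi.$$

Define $\overline R_t(\vartheta)$ in the same way, with integrand $\min\{1,|\xi_t-\phi_t^i(\xi)|\}$. Since $\|\varrho'\|_{L^1}=2$, every such average of integrands bounded by one is 2-Lipschitz in each $\vartheta_l$.

**Step 1: concentration along the realised path.** Let $\tau=C\,T\sqrt{T\log N/N}$. We claim that, with probability at least $1-1/N$,

$$|m_t-M_t(\theta_{1:t})|\le\tau,\qquad|R_t-\overline R_t(\theta_{1:t})|\le\tau\tag{14}$$

for every $t\le T$ with $\theta_{1:t}\in[-3,3]^t$.

Fix $t$, and let $g^i$ be either of the two integrands. For $0\le n\le t$, put

$$\Lambda_n(\vartheta_{n+1:t})=\frac1N\sum_i\int g^i(\xi^i_{1:n},\xi_{n+1:t})\prod_{l>n}\varrho(\xi_l-\vartheta_l)\,\mathrm d\xi_{n+1:t}.$$

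Fix $n\ge1$ and $\vartheta_{n+1:t}$, and condition on the history through time $n-1$. Then $\Lambda_n(\vartheta_{n+1:t})$ is an average of $N$ independent variables in $[-1,1]$, with mean $\Lambda_{n-1}(\theta_n,\vartheta_{n+1:t})$. By Hoeffding's inequality, it deviates from this mean by more than $\lambda$ with probability at most $2e^{-N\lambda^2/2}$.

Take a union bound over $n$, $t$, both integrands, and a grid of mesh $1/N$ in $[-3,3]^{t-n}$. There are at most $2T^2(7N)^T$ events, so $\lambda=C\sqrt{T\log N/N}$ suffices. Passing from the grid to the whole cube adds at most $4T/N$. The estimate is now uniform in the future parameters, so we may substitute their realised values. Telescoping over $n$ proves (14).

Let $\mathcal E$ be the intersection of this concentration event with $\{\max_{t\le T+1}R_t\le\eta\}$. It suffices to show that $\mathbb P(\mathcal E)\le1/4$.

If $|\theta_t|\ge3$, then every $|\xi_t^i|\ge2$, and so $R_t=1$. Enlarge $N_0$ so that $\tau\le\eta$. On $\mathcal E$ we then have

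$$|\theta_t|<3\quad(t\le T+1),\qquad\overline R_t(\theta_{1:t})\le2\eta\quad(t\le T).\tag{15}$$

**Step 2: accurate tracking forces sensitivity.** Suppose $\overline R_t(\vartheta)\le2\eta$. If $|\vartheta_t|\ge\zeta$, the constraint $|\phi_t^i|\le1$ would give

$$\overline R_t(\vartheta)\ge\int(\zeta+e-1)_+\,\varrho(e)\,\mathrm de=\zeta^3/6>2\eta.$$

Hence $|\vartheta_t|<\zeta$.

Let $\overline\phi(z)$ be the average of $\phi_t^i(\xi_{1:t-1},z)$ over $i$ and over $\xi_{1:t-1}$ with density $\prod_{l<t}\varrho(\xi_l-\vartheta_l)$. For $|z|\le1+\zeta$, we have $|\phi_t^i-z|\le3\min\{1,|\phi_t^i-z|\}$. Therefore

$$\int|\overline\phi(z)-z|\,\varrho(z-\vartheta_t)\,\mathrm dz\le6\eta.$$

The density here is at least $\zeta$ on $[-1+2\zeta,1-2\zeta]$. The rest of $[-1-\zeta,1+\zeta]$ has length $6\zeta$. Thus

$$\int_{-1-\zeta}^{1+\zeta}|\overline\phi(z)-z|\,\mathrm dz\le\frac{6\eta}\zeta+18\zeta<\frac12.$$

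Suppose also that $\overline R_t(\vartheta')\le2\eta$, so that $|\vartheta_t'|<\zeta$. Then

$$M_t(\vartheta)-M_t(\vartheta_{1:t-1},\vartheta_t')=\vartheta_t-\vartheta_t'+\int(\overline\phi(z)-z)\big[\varrho(z-\vartheta_t)-\varrho(z-\vartheta_t')\big]\,\mathrm dz.$$

Since $\varrho$ is 1-Lipschitz, the integral has size at most $|\vartheta_t-\vartheta_t'|/2$. Changing the earlier coordinates as well gives

$$|M_t(\vartheta)-M_t(\vartheta')|\ge\tfrac12|\vartheta_t-\vartheta_t'|-2\sum_{l<t}|\vartheta_l-\vartheta_l'|.\tag{16}$$

The last sum bounds everything that the agents can achieve with memory.

**Step 3: successful outcomes have nearly equal $m_1$.** We use an invariant-cone argument, as in hyperbolic dynamics. Suppose that two outcomes in $\mathcal E$ satisfy $|m_1-m_1'|\ge N^{-1/2}/10$. Put $\delta_t=|\theta_t-\theta_t'|$. Then $\delta_1=0$, and

$$\delta_2\ge\frac{\kappa N^{-1/2}}{10\,\sigma_2}\ge16\tau.$$

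The second inequality holds for $N\ge N_0$, because $\sigma_2\le C\beta^{T_N/\alpha}$ decays faster than any power of $\log N$, while $\tau\sqrt N\le C(\log N)^{5/4}$.

By (14)–(16), for $2\le t\le T$,

$$\delta_{t+1}\ge\frac\kappa{\sigma_{t+1}}\Big(\frac{\delta_t}2-2\sum_{l<t}\delta_l-2\tau\Big).$$

Suppose $\delta_t\ge16\tau$ and $\sum_{l<t}\delta_l\le\delta_t/16$, as holds at $t=2$. Then

$$\delta_{t+1}\ge\frac{\kappa\,\delta_t}{4\sigma_{t+1}}\ge17\delta_t,$$

and both conditions hold at $t+1$. By induction and (13),

$$\delta_{T+1}\ge\frac{N^{-1/2}}{10}\prod_{t=2}^{T+1}\frac\kappa{4\sigma_t}\ge\frac{8^T}{10}>6.$$

This contradicts (15). Hence all values of $m_1$ on $\mathcal E$ lie in a deterministic interval $J$ of length $N^{-1/2}/10$.

**Step 4: anti-concentration.** We may assume that $\mathcal E$ is nonempty. Since $\theta_1$ is deterministic, (15) gives $\overline R_1(\theta_1)\le2\eta$, and so $|\theta_1|<\zeta$.

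The actions $a_1^i$ are independent. We have $\operatorname{Var}\xi_1^i=1/6$ and $\operatorname{Var}\xi_1^i\le2\operatorname{Var}a_1^i+2\mathbb E(\xi_1^i-a_1^i)^2$. Therefore

$$\frac1N\sum_i\operatorname{Var}a_1^i\ge\frac1{12}-9\,\overline R_1(\theta_1)\ge\frac1{16}.$$

For independent centred summands bounded by 2, with total variance $v$, the Berry–Esseen theorem bounds the Kolmogorov distance to the corresponding normal law by $C/\sqrt v$ (Feller, 1971, Chapter XVI). Thus, for $N\ge N_0$,

$$\mathbb P(\mathcal E)\le\mathbb P(m_1\in J)\le\frac4{10\sqrt{2\pi}}+CN^{-1/2}\le\frac14.$$

All constants are independent of the seed, so averaging over it completes the proof. □

### E.3 Proof of Theorem 7

For (i), take $\sigma_0=c_0\Psi_{N,D}^{1/\alpha}$. Lemma 14 and Proposition 15 give

$$V_N-V_{N,D}\ge c\,\Psi_{N,D}-CN^{-\alpha/2}.$$

Since $\Psi_{N,D}\ge\Psi(2)=\beta N^{-\alpha/4}$, the last term is negligible, uniformly in $D\ge2$.

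For (ii), add a coordinate $v\in\{0,1\}$ with $v^+=0$. When $v=0$, use (5). When $v=1$, keep the rule for $y^+$ and set $(w^+,x^+)=(e^0,0)$. The common noise takes values in $[0,w_*]$, with

$$\mathbb P\big(\sigma(\epsilon^0)=2^{-n}\sigma(w_*)\big)=\frac1{n(n+1)},\qquad n\ge1.$$

If two states have different $v$, their values of $(w^+,x^+)$ differ by at most one. Thus (6) holds with $|\Delta v|$ added, and Assumption 1 remains valid.

Start all agents at $x_\circ=(0,0,0,1)$. At time one they are all at $(\epsilon_1^0,0,0,0)$, whatever their actions. Later common noises do not affect the dynamics and can be included in the seed. Given $\epsilon_1^0$, the continuation of a $D$-delayed policy is a $D$-delayed policy for (5).

Choose $n$ such that

$$\tfrac12c_0\Psi_{N,D}^{1/\alpha}<2^{-n}\sigma(w_*)\le c_0\Psi_{N,D}^{1/\alpha}.$$

For $N\ge N_0$, we have $1\le n\le C\log(1/\Psi_{N,D})$. Apply Proposition 15 on the event that the common noise selects this $n$. On the complement, use the fact that rewards are nonpositive. This gives

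$$V_{N,D}\le-\frac{c\,\Psi_{N,D}}{\log^2(1/\Psi_{N,D})}.$$

Lemma 14 gives $V_N\ge-CN^{-\alpha/2}$, which is again negligible. □
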